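# Best Replies to Counterfactual Q-Learning: Does One Algorithm Keep a Dealer Market Competitive?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a strategic dealer can earn against the counterfactual-updating market maker of Guarino, Jehiel and Symons-Hicks (2026). We consider two dealers, price-inelastic noise traders, asks capped at the high asset value, declining learning rates and no experimentation. In the limit of a fine price grid, we find the exact long-run value of a best reply among all history-dependent strategies. If counterfactual payoffs receive full weight, the value is zero, and no rival can hold the average ask above the competitive level. For every smaller weight the value is positive. After a finite start-up, it is attained by a memoryless rule: undercut the algorithm by one tick, but with a fixed probability let it trade when it quotes the highest ask.

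## 1 Introduction

What should a dealer do when its competitor is a learning algorithm? Guarino, Jehiel and Symons-Hicks (2026), henceforth GJS, use a version of this question to test algorithms in a Glosten and Milgrom (1985) market. Basic Q-learning fails their test, since it loses all its business to a dealer with fixed quotes. Q-learning with counterfactual updating passes it. GJS then show that, when firms choose between these two designs, adoption of counterfactual updating is an equilibrium with competitive prices.

Fixed quotes are a mild test, and two designs are a short menu. We let the rival use any strategy and compute what the best one earns. The setting is a duopoly with price-inelastic noise traders and a fine grid of asks ending at the high asset value. The algorithm has declining learning rates and does not experiment.

The answer depends on the probability $p$ of a buy order and on the weight $\rho$ that the algorithm gives to counterfactual updates. As a share of the monopoly profit on this grid, a best reply earns

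$$\max_{0\le f\le \frac{1-\rho}{2-\rho-p}}\ \frac{f}{1-(1-p)f}\Big[p-\rho-(1-\rho)f+\ln\frac1f\Big]. \tag{1}$$

For every $\rho<1$, this share is positive and is attained by a rule that we call *selective undercutting*. Apart from a start-up that ends in finite time, the rule looks only at the algorithm's current quote. It undercuts that quote by one tick, except that it sometimes stands aside at the highest ask. At the parameter values of GJS, $p=1/2$ and $\rho=0.6$, the rival earns 35% of the monopoly profit and the algorithm earns 26%. The zero-profit outcome is therefore not an equilibrium once this rule is available.

For $\rho=1$, the share is zero, and so is the largest joint profit that any rival can induce. A single algorithm then protects traders whatever the other dealer does. It owes this property to a statistical error. An ask below the market is credited on days with a buy order, but is not debited on other days, so undercutting looks better than it is.

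The closest work is Arunachaleswaran et al. (2025). They show that, in Bertrand competition, a rival can secure a constant share of the monopoly profit against every no-regret learner, and they report numerical evidence for an average price of $2/e$ times the monopoly price. They build on the literature on optimizing against learners (Braverman et al., 2018; Deng et al., 2019). Those results require regret guarantees and do not cover the GJS algorithm. We obtain an exact value, and at $\rho=1$ the opposite conclusion. Arslantas et al. (2024) treat play against a Q-learner as a control problem, which they approximate numerically. We take the same view, and solve the problem in a limit in which the number of Q-values is unbounded.

That a fast, simple rule can lead a learner to high prices is known from Brown and MacKay (2025) and from the experiments of Wang et al. (2023). What we add is a proof of optimality against the actual stochastic learning process. The weight on foregone payoffs goes back to Camerer and Ho (1999), and Asker et al. (2024) study counterfactual updating in oligopoly. Banchio and Mantegazza (2023) identify unequal learning speeds across actions as a source of high prices, and that force is at work here when $\rho<1$. The error behind the case $\rho=1$ is a form of the selection neglect studied by Esponda (2008) and Jehiel (2018).

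Section 2 presents the model and Section 3 its long-run dynamics. Section 4 analyzes selective undercutting, and Section 5 proves that no strategy does better. Section 6 turns to algorithm choice. Section 7 concludes.

## 2 The Model

### 2.1 The Market

We study the ask side of the market. On each day $d$, independently, the asset value $V$ is $v_H$ with probability $\delta\in(0,1)$ and $v_L<v_H$ otherwise. One trader arrives. With probability $\mu\in(0,1)$ the trader is informed and buys if the best ask is at most $V$. Otherwise the trader buys with probability $\eta/2$, where $\eta\in(0,1]$. At every ask in $(v_L,v_H]$, a buy order thus arrives with probability

$$p=\mu\delta+(1-\mu)\eta/2\in(0,1).$$

The competitive ask is $a^C=E[V\mid\text{buy}]$. We choose the origin and unit of prices so that $a^C=0$ and $v_H=1$. The admissible asks are

$$x_k=k/K,\qquad k=k_0,\dots,K,\qquad v_L<x_{k_0}<0,$$

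and we refer to an ask by its index. A dealer alone at ask $k$ expects to earn $px_k$ per day. The monopoly profit on this grid is $p$.

There are two dealers. The algorithmic market maker (AMM) quotes $g$. The rival quotes $r$ or abstains, which we write as $r=\infty$. The market ask is $a=\min\{g,r\}$, and a fair coin breaks ties. The AMM's expected share of the order flow is $s=1$, $\frac12$ or $0$ according as $g<r$, $g=r$ or $g>r$.

### 2.2 The Algorithm

The AMM holds a Q-value $q_k$ for each ask and quotes an ask with the largest Q-value, using a fixed rule for ties. Initial Q-values are arbitrary except that $q_K>0$. To *move $q_k$ toward $y$ with weight $c$* is to replace it by $q_k+c(y-q_k)$. Given $\rho\in(0,1]$, the updates on day $d$ are as follows.

1. The value $q_g$ moves toward the AMM's realized profit with weight $\lambda_d$.
2. For $k<a$, the value $q_k$ moves toward $x_k-V$ with weight $\rho\lambda_d$ if there is a buy. Otherwise it is unchanged.
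3. If $a<g$, the value $q_a$ moves with weight $\rho\lambda_d$ toward $(x_a-V)/2$ if there is a buy, and toward $0$ otherwise.
4. For $k>a$ with $k\ne g$, the value $q_k$ is unchanged if the AMM sells. Otherwise it moves toward $0$ with weight $\rho\lambda_d$.

These are rules (20)–(35) of GJS for two dealers. A sale at the highest ask never loses money, so $q_K$ is always positive.

The learning rates $\lambda_d\in(0,1)$ are nonincreasing, with $\sum_d\lambda_d^2<\infty$ and $1/\lambda_{d+1}-1/\lambda_d\to0$. The last condition implies $\sum_d\lambda_d=\infty$. An example is $\lambda_d=(d+1)^{-\gamma}$ with $\frac12<\gamma<1$.

### 2.3 The Rival

The rival may randomize, and may condition on the whole past, the current Q-values and the current quote $g$. It knows nothing about the current asset value or trader. One interpretation is a faster dealer who reads the order book. Another is a dealer who quotes simultaneously but knows the algorithm and its initial values, and so can compute $g$ from the history. A dealer's *average profit* is its total profit over the first $D$ days divided by $D$.

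## 3 Long-run Dynamics

Given $(q,g,r)$, the expected change in $q_k$ is $\lambda_db_k$, where

$$b_k=\begin{cases}
spx_k-q_k & k=g,\\
\rho p(x_k-q_k) & k<a,\\
\rho(px_k/2-q_k) & k=a<g,\\
-\rho(1-ps)q_k & k>a,\ k\neq g.
\end{cases}\tag{2}$$

The second line differs from equation (36) in the proof of GJS's Proposition 3. In particular, that equation counts a day without a buy as a zero payoff for lower asks, whereas their rules (32) and (35) leave those Q-values unchanged. We follow the rules and do not use that proposition.

Place day $d$ at time $t_d=\sum_{n<d}\lambda_n$ and interpolate $q$ linearly. On $[t_d,t_{d+1})$, let $m(t)$ be the point mass at that day's pair $(g,r)$. A *limit path* is a limit of $(q,m)(t^n+\cdot)$ with $t^n\to\infty$, where $q$ converges locally uniformly on $\mathbb R$ and $m$ converges weak\*. We write $E_t$ and $P_t$ for expectation and probability under $m(t)$. For a window $[0,L]$, let

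$$\langle X\rangle=\frac1L\int_0^LE_tX\,dt,\qquad \tau_k=\int_0^LP_t(g=k)\,dt,\qquad\text{so that }\sum_k\tau_k=L.$$

The first lemma is a standard stochastic approximation argument (Benaïm, 1999; Benaïm et al., 2005).

**Lemma 1.** *For any strategy of the rival, almost surely, every sequence $t^n\to\infty$ has a subsequence that yields a limit path, and the following hold.*

*(a) On every limit path, $q$ is Lipschitz. For almost every $t$, $\dot q=E_tb$, and $m(t)$ is concentrated on pairs in which $g$ maximizes $q(t)$.*

*(b) On every limit path, $q_k$ lies between $0$ and $x_k$.*

*(c) Let $u$ be the expected daily profit of the AMM, of the rival, or of both: $spx_a$, $(1-s)px_a$ or $px_a$. If, for some $L$, we have $\langle u\rangle\le c$ on every limit path, then the upper limit of the corresponding average profit is at most $c$. The analogous statement holds for lower bounds.*

*Proof.* Q-values are bounded, since they are averages of initial values and payoffs. Compactness follows from the Arzelà–Ascoli and Banach–Alaoglu theorems. The cumulated differences between actual and expected updates form a martingale, which converges because $\sum\lambda_d^2<\infty$. Passing to the limit in the integral equation for $q$ gives $\dot q=E_tb$. An ask that is not a maximizer at time $t$ on the limit path is not quoted near $t$ on late approximating paths. This proves (a).

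Each line of (2) has the form $c(y-q_k)$, with $y$ between $0$ and $x_k$ and $c\ge\rho\min\{p,1-p\}$. The distance from $q_k$ to that interval therefore decays exponentially. It is bounded on all of $\mathbb R$, so it is zero. This proves (b).

For (c), compactness shows that the $\lambda$-weighted average of $u$ over a late window of length $L$ is at most $c+o(1)$. Since $\ln(\lambda_d/\lambda_{d+1})=o(\lambda_d)$, the weights within such a window are asymptotically equal. A window starting on day $d$ contains $o(d)$ days. Cutting time into windows gives the bound for the daily average of $u$. The martingale law of large numbers transfers it to realized profits. ∎

Below, statements about derivatives hold almost everywhere. We often use the fact that two Lipschitz functions have the same derivative almost everywhere on the set where they are equal. From (2) and Lemma 1(b), for $k\ge1$,

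$$b_k\ge-\big[\rho(1-ps)+\mathbf 1_{\{g=k\}}\big]q_k,\qquad\text{and}\qquad b_k\le\rho p(x_k-q_k)\ \text{ if }k\ne g.\tag{3}$$

For $y\ge0$, define

$$\varphi(y)=\min\Big\{1,\frac{y}{p+(1-p)y}\Big\}.$$

This function is nondecreasing and concave, with Lipschitz constant $1/p$. Concavity gives

$$\varphi(cy)\ge\varphi(y)-(1-c)\quad\text{for }c\in[0,1].\tag{4}$$

The next lemma says that the market ask can often exceed $k$ only if $q_k$ is large. Let

$$\Phi_k(q)=\int_0^q\frac{dy}{\rho\,(px_k+(1-p)y)},$$

which lies in $[0,1/(\rho p)]$ for $q\in[0,x_k]$.

**Lemma 2.** *Let $k\ge1$, $q_k\in[0,x_k]$ and $w\in[1-ps,1]$. Then*

$$w\mathbf 1_{\{a>k\}}\le w\,\varphi(q_k/x_k)+\Phi_k'(q_k)\,b_k+\mathbf 1_{\{g=k\}}/\rho.$$

*Proof.* Write $\varphi$ for $\varphi(q_k/x_k)$. If $a>k$, then $\Phi_k'b_k=1-\varphi\ge w(1-\varphi)$. If $a\le k$, then (3) gives $\Phi_k'b_k\ge-(1-ps)\varphi-\mathbf 1_{\{g=k\}}/\rho$. ∎

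Our results are expressed through three functions on $[0,1]$, all equal to zero at $z=0$:

$$T(z)=p\int_0^1\varphi(z/x)\,dx=z\,[p-\ln\varphi(z)],\qquad S(z)=z\,[\rho+(1-\rho)\varphi(z)],\qquad \Pi=T-S.$$

They will be the joint profit, the AMM's profit and the rival's profit when the largest Q-value is held at $z$. The function $T$ is increasing and concave and $S$ is convex, so $\Pi$ is concave. Set

$$z^*=\frac{p(1-\rho)}{1-\rho p},\qquad \Pi^*=\max_{0\le z\le z^*}\Pi(z).$$

The substitution $f=\varphi(z)$ shows that $\Pi^*/p$ is expression (1). Since $\Pi(z)/z\to\infty$ as $z\to0$, we have $\Pi^*>0$ exactly when $\rho<1$.

## 4 Playing Against the Algorithm

### 4.1 Selective Undercutting

Suppose that $\rho<1$. Fix $\sigma\in(\rho,1]$ and let

$$z=\frac{p(\sigma-\rho)}{1-\rho p},\qquad \varepsilon_0=\frac14\min\{z,\rho p/K\}.$$

As $\sigma$ varies, $z$ covers $(0,z^*]$. *Selective undercutting with parameter $\sigma$* is the following strategy.

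- If $g<K$, quote $\max\{g-1,k_0\}$.
- If $g=K$, abstain with probability $\sigma$ and otherwise quote $K-1$.
- *Start-up clause.* On any day with $q_K<\varepsilon_0$, instead abstain if $g=K$ and quote $k_0$ if $g<K$.

Define the convex function $\chi_\sigma(y)=\rho y/(\sigma p-(1-\rho)y)$ on $[0,\sigma p]$. The level $z$ satisfies $z<\sigma p$ and

$$\big[\sigma p-(1-\rho)y\big]-\rho\big[p+(1-p)y\big]=(1-\rho p)(z-y).\tag{5}$$

In particular, $\chi_\sigma>\varphi$ on $(z,\sigma p]$. The same calculation gives $\chi_1>\varphi$ on $(z^*,p]$ for every $\rho\in(0,1]$.

### 4.2 The Supra-competitive Pricing Result

**Proposition 1.** *In the model of Section 2, let $\rho<\sigma\le1$ and $\varepsilon>0$, and let the rival use selective undercutting. For all sufficiently large $K$, almost surely, the start-up clause applies on only finitely many days. Moreover, every limit point of the rival's average profit is within $\varepsilon$ of $\Pi(z)$, and every limit point of the AMM's average profit is within $\varepsilon$ of $S(z)$.*

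*Proof.* On a limit path, write $Y=q_K$, $Q=\max_kq_k$ and $f=P_t(g=K)$. Under the strategy, the AMM is undercut whenever $1\le g<K$. Martingale convergence, applied to the rival's randomization, gives $P_t(g=K,s=1)\ge\sigma f$. Equality holds if the start-up clause applies finitely often.

*Step 1: $Q=Y$ on every limit path.* Where $Q>Y$, we have $Q>0$, so all quoted asks satisfy $1\le g<K$. Let $l$ be the highest ask with $P_t(g=l)>0$. By (2), $\dot Q=\dot q_l\le-\rho Q$ and $\dot Y=-\rho Y$. Thus $Q-Y$ decays exponentially. Being bounded on $\mathbb R$, it is zero.

*Step 2: $\dot Y\ge\sigma p-z>0$ wherever $0<Y<z$.* Where $Y>0$, all quoted asks have $g\ge1$, and (2) gives

$$\dot Y+\rho Y\ge f\,[\sigma p-(1-\rho)Y].\tag{6}$$

Suppose that $f<1$, and let $l<K$ be the highest other ask with $P_t(g=l)>0$. Then $q_l=Y$ and $\dot q_l=\dot Y$. By (2) and (3),

$$\dot Y+\rho Y\le f\rho\,[p+(1-p)Y]-(1-\rho)P_t(g=l)\,Y.$$

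For $0<Y<z$, this contradicts (5) and (6). Hence $f=1$, and (6) gives the claim.

*Step 3: almost surely, $q_K\ge\varepsilon_0$ on infinitely many days.* Consider the event that the start-up clause applies on all late days. We show that it is null.

First, on this event $g=K$ infinitely often. Otherwise $a=k_0$ on all late days. Then $b_{k_0}$ equals $px_{k_0}/2-q_{k_0}$ times $1$ or $\rho$, so $q_{k_0}\to px_{k_0}/2<0$ by the argument for Lemma 1(b). Since $q_K>0$, eventually $k_0<g<K$. From then on, each day multiplies $q_g$ by $1-\lambda_d$ and every other $q_k$ with $k>k_0$ by $1-\rho\lambda_d$. Some $k<K$ is quoted on a set of days over which $\sum\lambda_d$ diverges. For that ask $q_k/q_K\to0$, so it eventually cannot be quoted, a contradiction.

Now take a late day with $g=K$, and let $G=q_K-\max_{k<K}q_k$. By Lemma 1(b), $q_1>-\varepsilon_0$ on late days, so $0\le G\le2\varepsilon_0$. If there is no buy, $G$ falls by at most $\lambda_d\varepsilon_0$. If there is a buy, $q_K-q_k$ becomes

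$$(1-\rho\lambda_d)(q_K-q_k)+\lambda_d\big[(1-\rho)(1-V-q_K)+\rho(1-x_k)\big].$$

Since $V\le1$, in both cases the change in $G$ is at least $\lambda_d\xi_d$, where

$$\xi_d=(\rho/K)\mathbf 1_{\{\text{buy on day }d\}}-3\varepsilon_0 .$$

The $\xi_d$ are i.i.d. with positive mean. Let $B_d$ be the event that $\xi_d+\dots+\xi_n>0$ for all $n\ge d$. It has a fixed positive probability and is independent of the history before day $d$. Apply Lévy's zero–one law to the events $\bigcup_{d\ge n}(\{g=K\text{ on day }d\}\cap B_d)$. It shows that, almost surely, if $g=K$ infinitely often, then $B_d$ occurs at arbitrarily late days with $g=K$.

From such a day on, the partial sums of $\lambda_n\xi_n$ are positive, by summation by parts and monotonicity of $\lambda_n$. By induction $G$ stays positive, and the AMM is alone at $K$ forever. Then $q_K\to p>\varepsilon_0$, a contradiction.

*Step 4: $\liminf q_K\ge z$.* Call this lower limit $y$. If $0<y<z$, some limit path attains its minimum $Y=y$ at time $0$, contradicting Step 2. If $y=0$, Step 3 gives infinitely many descents from $\varepsilon_0/2$ to $\varepsilon_0/4$. Start each at its last visit to $\varepsilon_0/2$. Their durations are bounded away from zero, so some limit path has $Y(0)=\varepsilon_0/2$ and $Y\le\varepsilon_0/2$ just after time $0$. This also contradicts Step 2.

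The start-up clause therefore applies finitely often, and (6) holds with equality. That equality gives $\dot Y\le-\rho(Y-\sigma p)$ where $Y>\sigma p$. Hence $z\le Y\le\sigma p$ on every limit path.

*Step 5: profits.* Here $o(1)$ denotes terms that vanish, uniformly over limit paths, when first $K\to\infty$ and then $L\to\infty$.

Fix $k\in\{2,\dots,K\}$. Let $M=\max_{1\le i<k}q_i$, and let $l$ be the highest index attaining this maximum. If $g<k$, then $a<g\le l$, so $b_l\le-\rho M$. If $g\ge k$, then $b_l\le\rho p(x_k-M)$ by (3). Rearranging,

$$P_t(g\ge k)\ge\varphi(M/x_k)+\frac{d}{dt}\Phi_k(M).$$

Where $M<z$, we have $P_t(g\ge k)=1$, because $Q\ge z$. In both cases,

$$P_t(g\ge k)\ge\varphi(z/x_k)+\frac{d}{dt}\Phi_k(\max\{M,z\}).$$

Thus $\langle\mathbf 1_{\{g\ge k\}}\rangle\ge\varphi(z/x_k)-1/(\rho pL)$. Taking $k=K$, and then summing over $k$ and using $a\ge g-1$, we obtain

$$\langle f\rangle\ge\varphi(z)-o(1),\qquad\langle px_a\rangle\ge T(z)-o(1).\tag{7}$$

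For the reverse bounds, choose among the $\lfloor\sqrt K\rfloor$ asks just below $K-1$ an ask $i$ with $\tau_i\le L/\lfloor\sqrt K\rfloor$. If $g=K$, then $a>i$. Lemma 2 with $w=1$, together with $q_i\le Y$, (4) and concavity, gives

$$\langle f\rangle\le\varphi(\langle Y\rangle)+o(1).$$

Next divide the equality (6) by $\sigma p-(1-\rho)Y\ge\rho\sigma p$. The term in $\dot Y$ is the derivative of a bounded function of $Y$, so convexity gives

$$\langle f\rangle\ge\chi_\sigma(\langle Y\rangle)-o(1).$$

Since $\chi_\sigma>\varphi$ on $(z,\sigma p]$, it follows that $\langle Y\rangle=z+o(1)$ and $\langle f\rangle=\varphi(z)+o(1)$. Summing Lemma 2 over $k$ gives $\langle px_a\rangle\le T(\langle Y\rangle)+o(1)$.

With (7), the joint profit is $T(z)+o(1)$. The AMM's profit is $\sigma p\langle f\rangle$, and $\sigma p\,\varphi(z)=S(z)$ by (5). Lemma 1(c) completes the proof. ∎

To see why the rule works, suppose that the highest ask and its neighbors all have Q-value $y$. While the AMM is left alone at the top, the top value grows at rate $p-y$, and its neighbors grow at about $\rho p(1-y)$. The top keeps up exactly when $y\le z^*$. The rival can therefore keep the highest ask attractive by conceding trades there. It denies the AMM any sale at a lower ask, so such an ask loses ground whenever it is tried. The AMM moves repeatedly through the asks between $z$ and $1$, and the rival trades one tick below.

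*Remark.* Proposition 1 also holds if the grid has further asks above $v_H$, as in GJS. Let the rival quote $k_0$ whenever $g>K$. The additional Q-values then only move toward zero and converge to it, so they are not maximizers where $Q>0$. In Step 3, define $G$ over all $k\neq K$ and replace "buy" in $\xi_d$ by "buy with $V=v_L$". Use the probability of that event in place of $p$ in $\varepsilon_0$. The rest is unchanged.

## 5 The Best-reply Result

A rival might hope to do better by building up the AMM's Q-values and later running them down, or by cultivating several asks at once. No such plan helps on a fine grid.

**Proposition 2.** *In the model of Section 2, let $\rho\in(0,1]$ and $\varepsilon>0$. There is $K_0$, depending only on $p$, $\rho$ and $\varepsilon$, such that the following holds for every $K\ge K_0$ and every strategy of the rival. Almost surely, the upper limit of the rival's average profit is at most $\Pi^*+\varepsilon$, and that of the dealers' joint average profit is at most $T(z^*)/(1-p)+\varepsilon$.*

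*Proof.* Fix a limit path, a window $[0,L]$ and an integer $R\ge2$. Here $o(1)$ denotes terms that vanish, uniformly over limit paths and strategies, when $K\to\infty$, then $L\to\infty$, then $R\to\infty$.

Let $j=j(t)$ be the highest ask that maximizes $q$ at some time in $[t,L]$, and now let $Y=q_j$. Then $j$ is a nonincreasing step function and $g\le j$. Also $j\ge1$: if an ask $k\le0$ is a maximizer, then so is $K$, by Lemma 1(b). When $j$ drops, the outgoing ask is a maximizer, so $Y$ can only jump down.

Rank the asks $1,\dots,j$ as follows. Ask $j$ has rank 1. The others follow in decreasing order of Q-value, with higher asks first among ties. Let $Z_n$ be the Q-value at rank $n$, with $Z_n=0$ for $n>j$. Each $Z_n$ can only jump down. For $\kappa\in\{0,p\}$, to be chosen in Step 5, define

$$W=\min\{Y,Z_R\},\qquad w=1-\kappa s\,\mathbf 1_{\{g<j\}}.$$

*Step 1: few Q-values are much above $Y$.* Fix $t$ and $1\le k<j=j(t)$. Let $t'\in[t,L]$ be the first time at which $j$ is a maximizer. On $[t,t')$ we have $g<j$. There $\dot q_j=-\gamma q_j$, where $\gamma=\rho E(1-ps)$, while (3) gives $\dot q_k\ge-[\gamma+P(g=k)]q_k$. Since $q_k(t')\le q_j(t')$, it follows that $q_k(t)\le Y(t)\exp(\tau_k)$. By (4),

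$$\varphi(q_k/x_k)\le\varphi(Y/x_k)+\tau_k.\tag{8}$$

*Step 2: joint profit.* Write $x^+=\max\{x,0\}$. We have $x_a^+\le K^{-1}\big(1+\sum_{1\le k<j}\mathbf 1_{\{a>k\}}\big)$. Integrate Lemma 2 for each $k$ over the initial interval on which $k<j(t)$, and sum over $k$.

At any time, fewer than $R$ of these asks have $q_k>Z_R$. By (8), the others satisfy $\varphi(q_k/x_k)\le\varphi(W/x_k)+\tau_k$. Moreover, $(p/K)\sum_{k=1}^K\varphi(W/x_k)\le T(W)$. Therefore

$$\langle wpx_a^+\rangle\le\langle wT(W)\rangle+\frac{1+R+L+1/\rho}{K}+\frac1{\rho L}.\tag{9}$$

*Step 3: what must be conceded to the AMM.* Suppose that $\kappa\le\rho$. Define

$$\theta(y)=\frac{(1-\rho)\varphi(y)}{\rho+(1-\rho)\varphi(y)},\qquad \Omega=Y+\sum_{n\ge2}\int_0^{Z_n}\theta(y)^{n-1}dy.$$

The function $\theta$ is nondecreasing and at most $1-\rho$. Hence $0\le\Omega\le1/\rho$, and $\Omega$ can only jump down. Between jumps, $\dot\Omega=E_tA$, where

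$$A=\sum_{n=1}^{j}\theta(Z_n)^{n-1}b_{(n)}.$$

Here $b_{(n)}$ is the drift (2) of the ask at rank $n$, and $0^0=1$. We claim that, whenever $g$ is a maximizer,

$$A\le(s-1+w)\,px_a^+-wS(W)+(1-\rho)^R.\tag{10}$$

Let $Q=q_g$. If $Q=0$, then $W=0$ and $A=spx_j\mathbf 1_{\{g=j\}}$, so (10) holds. Otherwise $g\ge1$, and $g$ has some rank $n_0$. Put $\theta=\theta(Q)$ and $\omega=\theta^{n_0-1}$, and note that $\rho/(1-\theta)=\rho+(1-\rho)\varphi(Q)$. We split $A$ into three parts.

- The ranks $n<n_0$ belong to asks above $g$. They have weights $\theta^{n-1}$ and Q-values at least $W$. Their contribution is at most
$$-\rho(1-ps)W\,\frac{1-\omega}{1-\theta}\le-(1-ps)(1-\omega)S(W).$$

- Rank $n_0$ contributes $\omega(spx_g-Q)$.

- For $n>n_0$, the weight is at most $\theta^{n-1}$, and (3) gives $b_{(n)}\le\rho p(1-W+\mathbf 1_{\{n>R\}})$. These ranks contribute at most
$$\omega(1-\rho)\varphi(Q)\,p(1-W)+(1-\rho)^R.$$

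Since $p\varphi(Q)=Q-(1-p)Q\varphi(Q)$ and $W\le Q$, we have $\varphi(Q)p(1-W)\le Q-W\varphi(W)$. The last two parts thus total at most $\omega[spx_g-S(W)]+(1-\rho)^R$. Adding the first part,

$$A\le spx_g-S(W)-(1-\omega)ps\,[x_g-S(W)]+(1-\rho)^R.$$

If $s=0$ or $g=j$, this is (10). Otherwise $a=g<j$ and $1-\omega\ge\rho\ge\kappa$. As $x_g\ge Q\ge S(W)$,

$$(1-\omega)ps\,[x_g-S(W)]\ge\kappa s\,[px_g-S(W)]=(1-w)[px_g-S(W)],$$

which again gives (10).

The rival's expected profit is at most $(1-s)px_a^+=wpx_a^+-(s-1+w)px_a^+$. Since $\int_0^L\dot\Omega\,dt\ge-1/\rho$, (9) and (10) yield

$$\langle(1-s)px_a\rangle\le\langle w\Pi(W)\rangle+o(1).\tag{11}$$

*Step 4: how high $W$ can be held.* Take $\kappa=p$, with no restriction on $\rho$, and write $\langle X\rangle_w=\langle wX\rangle/\langle w\rangle$. Note that $\langle w\rangle\in[1-p,1]$. We show that

$$\langle W\rangle_w\le z^*+o(1).\tag{12}$$

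Fix $\beta\in(0,\frac12)$. For each $x=(1-\beta)^n\ge\beta$ with $n\ge0$, call the interval of times at which $x_j\in((1-\beta)x,x]$ a *stage*. The number of stages is bounded in terms of $\beta$. In each stage, choose an ask $i$ with

$$(1-2\beta)x\le x_i\le(1-\beta)x,\qquad\tau_i\le L/\lfloor\beta^2K\rfloor.$$

Put $y=Y/x\in[0,1]$, $\hat y=\min\{y,p\}$ and $h(y)=\max\{p-(1-\rho)y,\rho y\}\ge\rho p$. Then $\rho y/h(y)=\chi_1(\hat y)$, and

$$w\chi_1(\hat y)+\frac{b_j}{x\,h(y)}\le w\mathbf 1_{\{a>i\}}.\tag{13}$$

Indeed, if $g<j$, the left side is zero. If $g=j$, then $w=1$ and the left side is $[spx_j/x-(1-\rho)y]/h(y)\le s$. In that case $s>0$ implies $a=j>i$.

Integrate (13) over the stage. Because $y$ only jumps down, the term in $b_j$ contributes at least $-1/(\rho p)$. Bound the right side using Lemma 2, and note that (8) and (4) give $\varphi(q_i/x_i)\le\varphi(y)+2\beta+\tau_i$. The result is

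$$\int_{\text{stage}}E_t[w]\,\big[\chi_1(\hat y)-\varphi(y)-2\beta\big]dt\le\frac2{\rho p}+\tau_i\Big(L+\frac1\rho\Big).$$

By (2), $y-\hat y=(y-p)^+$ decays at rate at least $\rho(1-p)$. Its integral over the stage is therefore at most $1/(\rho(1-p))$, so replacing $y$ by $\hat y$ costs a constant per stage. At times outside all stages, $W\le x_j<\beta$, and we set $\hat y=0$. Summing over stages and using $W\le y$ within them,

$$\big\langle\chi_1(\hat y)-\varphi(\hat y)\big\rangle_w\le2\beta+o(1),\qquad\langle W\rangle_w\le\langle\hat y\rangle_w+\beta+o(1).$$

The function $\chi_1-\varphi$ is continuous and convex on $[0,p]$, and positive on $(z^*,p]$. Since $\beta$ is arbitrary, Jensen's inequality gives (12).

*Step 5: conclusion.* With $\kappa=p$, we have $w\ge1-p$. The bound on joint profit follows from (9), (12) and the fact that $T$ is increasing and concave.

For the rival's profit, first suppose that $\rho\ge p$, and take $\kappa=p$. By (11), (12), concavity and $\Pi^*\ge0$,

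$$\langle(1-s)px_a\rangle\le\langle w\rangle\,\Pi(\langle W\rangle_w)+o(1)\le\Pi^*+o(1).$$

If $\rho<p$, take $\kappa=0$. Then (11) gives the bound $\max_{[0,1]}\Pi+o(1)$, and by concavity it suffices to show that $\Pi'(z^*)<0$. Let $f=\varphi(z^*)=(1-\rho)/(2-\rho-p)$. Then $f>\frac12$ and $(1-p)f=(1-\rho)(1-f)$. Differentiation gives

$$\Pi'(z^*)=\ln\frac1f-1+(1-\rho)(1-2f)-(1-p)(1-f)+(1-\rho)^2f(1-f)\le\ln2-\frac34<0.$$

Lemma 1(c) turns these bounds into the statement of the proposition. ∎

The proof describes the rival's problem as a choice of one number, the level $W$ of the AMM's leading Q-values. A higher level leaves more room for high market asks, because lower asks then take longer to look attractive. This benefit is $T$. The level must be maintained by giving the AMM real profits, and this cost is $S$. The level cannot be held above $z^*$ on average, since the sales that support the highest ask then help its neighbors even more. Once many lower asks have overtaken it, they must be worn down one at a time, which takes too long on a fine grid.

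## 6 Choosing an Algorithm

Propositions 1 and 2 show that the value of a best reply tends to $\Pi^*$ as the tick size tends to zero. Table 1 evaluates the formulas for the inelastic market of GJS, in which $p=1/2$, $a^C=100.6$ and $v_H=102$.

**Table 1: Optimal Selective Undercutting in the Fine-grid Limit**

| $\rho$ | Optimal $\sigma$ | Rival's profit | AMM's profit | Mean market ask |
|---|---|---|---|---|
| 0.5 | 0.79 | 0.37 | 0.25 | 101.48 |
| 0.6 | 0.86 | 0.35 | 0.26 | 101.46 |
| 0.9 | 1 | 0.25 | 0.17 | 101.18 |
| 0.99 | 1 | 0.07 | 0.02 | 100.72 |

*Profits are shares of $p$, the total profit at the loss-free ask $v_H$. The entries are computed from the formulas and are not simulation results.*

Small departures from full weight matter. As $\rho\to1$, the maximum is attained at $z^*$, and

$$\Pi^*\sim\frac{p}{1-p}\,(1-\rho)\ln\frac1{1-\rho},$$

which has infinite slope at $\rho=1$.

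Now let two firms choose their pricing strategies freely, with long-run average profits as payoffs.

**Proposition 3.** *Consider the model of Section 2. Let $\varepsilon>0$ and let $K$ be sufficiently large. The following hold almost surely.*

*(a) If $\rho=1$, the upper limit of the average market ask is at most $a^C+\varepsilon$, whatever the rival does. If both firms use the algorithm with $\rho=1$, each earns between $0$ and $\varepsilon$ in the long run, and no deviation gains more than $\varepsilon$.*

*(b) If $\rho<1$, a firm facing the algorithm can secure at least $\Pi^*-\varepsilon$, where $\Pi^*>0$. Hence no profile in which that firm earns less than $\Pi^*-\varepsilon$ is an equilibrium.*

*Proof.* Part (b) is Proposition 1 with the optimal $\sigma$.

For (a), we have $z^*=\Pi^*=T(z^*)=0$. The upper bounds follow from Proposition 2, since the expected joint profit is $px_a$. It remains to show that the AMM's long-run profit is nonnegative. On a limit path, an ask $k<0$ can be a maximizer only where $q_k=0$, and there $\dot q_k=0$. At $q_k=0$, every line of (2) is nonpositive, and the first is negative if $s>0$. So the AMM sells below $a^C$ with frequency zero, and Lemma 1(c) applies. ∎

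This does not contradict the equilibrium that GJS find for their two-design menu. It shows that, in our setting, the zero-profit outcome survives the removal of that menu exactly when $\rho=1$.

## 7 Discussion and Conclusions

Counterfactual updating defeats fixed quotes, but against a strategic dealer its effect depends on the weight $\rho$. With any discount on counterfactual feedback, a rival can sustain a markup that does not shrink with the tick size. The algorithm's owner shares in the gain, because the rival must concede trades to keep the highest ask attractive. An owner who expects optimal selective undercutting earns a positive profit with $\rho<1$, and nothing in the limit with $\rho=1$. The design that protects traders is thus not the one this owner would choose.

The resulting market may also be hard to recognize as uncompetitive. After the start-up, every quote the rival posts improves on the algorithm's quote by one tick. The markup is sustained by the days on which it posts nothing.

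Our results are asymptotic, and we give no bound on the length of the start-up. The upper bound requires the grid to end at $v_H$, and both bounds use price-inelastic noise traders. We have not treated constant learning rates, persistent experimentation or several algorithms at once. The last of these is a natural next question: a rival can withhold its own undercutting, but not that of a second algorithm.
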